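# Path Beats Per-Token: Tight Worst-Case Call Exponents for Diffuse-Attention Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A speculative decoder can verify its draft token by token or as a whole path. The two rules are known to differ for a fixed draft. We show that a polynomial gap remains when drafts are built adaptively from black-box target calls, and we determine both exponents. The targets are softmax Transformers with constantly many layers and heads, in which no later position gives the $s$-th token attention above $\kappa/s$. Their Lipschitz constants and value norms are at most $R$, where $\ln^3T\le R\le T^{o(1)}$. The vocabulary size $V$ is at least $\ln^2T$, and each call has a polynomial budget of at least $VT$ prefixes. For $1\le\kappa\le T$, up to factors $T^{o(1)}$, the optimal worst-case expected number of calls for sampling $T$ tokens exactly is $\min\{(\kappa^2VT)^{1/3},(\kappa T)^{1/2}\}$ for per-token decoders and $\min\{(\kappa^3VT)^{1/4},(\kappa^2T)^{1/3}\}$ for unrestricted decoders. A decoder is per-token if each output ignores the target at later positions and is exact given the randomness of earlier positions. This covers TokenVerify with any fixed draft model, and every decoder that reproduces a seeded sequential sampler. On one family of one-layer Transformers with uniform attention, the gap is $O(1)$ calls against $\Omega(\sqrt T/\log T)$.

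## 1 Introduction

Can better drafting make up for verifying one token at a time? Speculative decoding [Leviathan et al., 2023, Chen et al., 2023] checks many draft tokens in one target call. Dai [2026] calls the expected number of calls the speculative decoding complexity (SDC). That work characterizes SDC by a per-token rate $\sigma_L$, for clipped-ratio verification with a given proposal family and bounded rate heterogeneity. It also shows that the path-level overlap $\Omega_L$ can exceed $\sigma_L$ by an unbounded factor, and gives a Transformer that three particular proposals cannot accelerate.

Both effects disappear with a better proposal. To find out whether either is inherent, we let the decoder construct its own drafts and charge it for the target calls that this takes.

**Two complexities.** Let $\mathrm{SDC}_{\rm path}$ be the optimal worst-case cost over all exact black-box decoders. Let $\mathrm{SDC}_{\rm tok}$ be the same optimum over per-token decoders (Definition 3). The per-token condition restricts how the output depends on the target and on the randomness. It leaves the queries free.

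**Tight exponents.** We study constant-depth softmax Transformers with subpolynomial Lipschitz constants, in which the attention paid to token $s$ is at most $\kappa/s$ (Definition 1). For polynomial vocabularies $V\ge\ln^2T$ and polynomial query budgets of at least $VT$, Theorem 3 gives

$$
\begin{aligned}
\mathrm{SDC}_{\rm tok}&=T^{\pm o(1)}\min\{(\kappa^2VT)^{1/3},\ (\kappa T)^{1/2}\},\\
\mathrm{SDC}_{\rm path}&=T^{\pm o(1)}\min\{(\kappa^3VT)^{1/4},\ (\kappa^2T)^{1/3}\}.
\end{aligned}\tag{1}
$$

For $\kappa=T^{o(1)}$, the powers of $T$ are as follows.

| Vocabulary | Per-token | Path |
|---|---|---|
| $\ln^2T\le V\le T^{o(1)}$ | $T^{1/3}$ | $T^{1/4}$ |
| $V=T^{1/3}$ | $T^{4/9}$ | $T^{1/3}$ |
| $V\ge T^{1/2}$ | $T^{1/2}$ | $T^{1/3}$ |

The upper bounds need no draft model and no mixing assumption. The lower bounds hold for one layer and one head.

**How large is the gap?** The ratio of the two expressions in (1) is at least $(T/\kappa)^{1/12}T^{-o(1)}$. On particular targets it is much larger. Theorem 4 gives a family on which block verification uses $O(1)$ calls, while every per-token decoder needs $\Omega(\sqrt T/\log T)$ on some member.

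**Where the exponents come from.** Over a window of $w$ tokens, the target is a slightly perturbed Markov chain on $V$ states. A token-by-token coupling of two such chains can magnify the perturbation by $(wV)^{1/2}$. The law of the final state magnifies it by only $O((wV)^{1/3})$. One collision identity gives both bounds. To benefit from the smaller one, we draft the window from coarse to fine and then verify it as a path.

**Comparison with general targets.** With prefix queries, general targets require nearly $T$ calls [Anari et al., 2024]. With the stronger any-order oracle, sequence-level acceptance improves the known upper bound from $\widetilde O(T^{2/3})$ to $\widetilde O(T^{1/2})$ [Anari et al., 2025]. The $T^{2/3}$ barrier there concerns one algorithm. Our per-token lower bound applies to a whole class of decoders, and both of our exponents are optimal.

**Outline.** Section 2 defines the model. Section 3 bounds the two sensitivities. Sections 4 and 5 give the decoders, and section 6 gives the lower bounds. Section 7 discusses earlier work and limitations. The appendices contain the full proofs.

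## 2 Preliminaries

**Targets.** Let $\Sigma$ be an alphabet of size $V\ge2$. A target assigns a strictly positive law $p(\cdot\mid y_{<t})$ to each prefix $y_{<t}$ with $t\le T$. We call this law a *row at position $t$*. A fixed nonempty prompt occupies positions $\le0$. Arithmetic is exact. We write $\mathrm{Ham}$ for Hamming distance and $d_H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$, so that $\mathrm{TV}\le d_H$.

Fix constants $D,H\ge1$ and $c\ge2$, and a bound $R=R(T)$ with $\ln^3T\le R\le T^{o(1)}$.

**Definition 1** (Transformer class). A model in $\mathcal M(\kappa,V,T)$ has $D$ layers of $H$ heads, with Euclidean states of any dimension. The initial state $h_t$ is any function of $(t,y_t)$. A head outputs
$$z_t=\sum_{s\le t}\alpha_{ts}v(h_s),\qquad \alpha_{ts}\propto\exp g(h_t,h_s).$$
A layer replaces $h_t$ by $\phi(h_t,z_t^1,\dots,z_t^H)$. After the last layer, $p(\cdot\mid y_{\le t})=\mathrm{softmax}\,\psi(h_t)$. On all inputs that occur, we require:

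1. $\|v\|\le R$, and each $v$, $g$, $\phi$ and each coordinate of $\psi$ is $R$-Lipschitz for the sum of the norms of its arguments.
2. $\alpha_{ts}\le\kappa/s$ for $1\le s<t$.

The second condition holds if the scores in each attention row lie in an interval of length $\ln\kappa$. Attention to the prompt and to the current position is unrestricted.

**Definition 2** (Black-box SDC). In one *call*, a decoder submits at most $T^c$ prefixes and receives their rows. Other computation is free. A decoder is *exact* on a class if its output $Y_{1:T}$ has the target law for every member. $\mathrm{SDC}_{\rm path}$ is the infimum, over decoders exact on $\mathcal M(\kappa,V,T)$, of the largest expected number of calls on a member.

**Definition 3** (Per-token decoder). A decoder is *per-token* on a class if its randomness can be arranged as independent variables $\omega_0,\dots,\omega_T$ such that, on that class:

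1. $Y_t$ is a function of $\omega_{\le t}$ and of the target's rows at positions $\le t$.
2. $\Pr(Y_t=b\mid\omega_{<t})=p(b\mid Y_{<t})$.

Its queries may depend on all of $\omega$ and on all earlier answers. $\mathrm{SDC}_{\rm tok}$ is the infimum of Definition 2 restricted to these decoders.

Iterated TokenVerify with a fixed draft model is per-token: put the drafting, acceptance and residual randomness used at position $t$ into $\omega_t$. Condition 2 is then its usual correctness identity [Dai, 2026, Lemma 7]. A decoder that reproduces a sequential sampler with one seed per position is also per-token, however it obtains its drafts.

**Influence.** A target is *$\lambda$-diffuse* if changing $y_r$, for $r\le t-2$, changes each $\ln p(b\mid y_{<t})$ by at most $\lambda/r$. The dependence on the last token is arbitrary. The next lemma is a quantitative form of the soft-attention bound of Hahn [2020].

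**Lemma 1** (Influence of one token). *Every model in $\mathcal M(\kappa,V,T)$ is $\lambda$-diffuse with $\lambda=2R(6HR^3)^D\kappa$.*

**Windows and tables.** Suppose a prefix $u$ of length $n\ge1$ has been committed. Number the next $w=2^J\ge2$ positions $1,\dots,w$. Let $y_0$ be the last token of $u$, and put $\theta=\lambda/n$. The *table* of $z\in\Sigma^w$ is the sequence of stochastic matrices
$$K[z]_1(a,b)=p(b\mid u),\qquad K[z]_t(a,b)=p(b\mid u,z_{1:t-2},a)\quad(t\ge2).$$
One call with at most $wV$ prefixes returns a table. Write $\|K-K'\|=\max_{t,a,b}|\ln K_t(a,b)-\ln K'_t(a,b)|$. A $\lambda$-diffuse target satisfies
$$\|K[z]-K[z']\|\le\theta\,\mathrm{Ham}(z,z').\tag{2}$$
Fix a padding token $\#\in\Sigma$.

The index $q=1$ will refer to per-token decoding and $q=2$ to path decoding. Define
$$B_q(w)=\min\{w^{1/q},(wV)^{1/(q+1)}\},\qquad \Gamma_q(x)=\min\{x^{1/(q+1)},(Vx)^{1/(q+2)}\}.$$
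The two minima in (1) equal $\kappa\Gamma_q(T/\kappa)$. We use windows satisfying
$$\theta\,w\,B_q(w)\ln^3(wV)\le c_0,\tag{3}$$
where $c_0\le1$ is a small absolute constant.

**Lemma 2** (From windows to sequences). *Let $\lambda\ge1$. Suppose that, under (3), a routine uses $O(\log T)$ calls, commits at least one token, and commits the whole window with conditional probability at least $2/5$. Then $T$ tokens can be committed in $O(\lambda\Gamma_q(T/\lambda)\log^5(TV))$ expected calls.*

## 3 One Collision Identity: Why Couplings Are More Sensitive Than Laws

Consider a Markov chain on $\Sigma$ with a fixed start, positive transition matrices $K_1,\dots,K_n$, and marginals $\mu_s$. Start two independent copies from $a$ at time $s-1$. Let $\rho_s(a)$ be the probability that they differ at all times $s,\dots,n$. For $E\subseteq\Sigma$, let $\rho^E_s(a)$ be the probability that, in addition, the first ends in $E$ and the second outside $E$.

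**Lemma 3** (Collision identity).
$$\sum_{s,a}\mu_{s-1}(a)^2\rho^E_s(a)=\mu_n(E)\bigl(1-\mu_n(E)\bigr).$$

**Proposition 1** (Sensitivity of the coalescing coupling). $\sum_{s,a}\mu_{s-1}(a)\rho_s(a)\le B_1(n)$.

**Proposition 2** (Sensitivity of the law). *If a chain with the same start has positive matrices $K'$ and final law $\mu'_n$, then $d_H(\mu_n,\mu'_n)\le2B_2(n)\|K-K'\|$.*

*Proof sketch.* Lemma 3 splits two independent trajectories at their last meeting. Cauchy–Schwarz then gives Proposition 1. For the law there is a second constraint, the quadratic variation of the martingale $\Pr(Y_n\in E\mid Y_s)$. Hölder's inequality combines the two constraints into a cube root. Details are in appendix A. □

## 4 Per-Token Decoding: Iterating on Coalescing Chains

Draw independent standard exponentials $\mathcal E_{t,a,b}$ once for the whole sequence. For a law $\pi$, set $\mathrm{pick}_{t,a}(\pi)=\arg\min_b\mathcal E_{t,a,b}/\pi(b)$. The decoder outputs the sequential sample
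$$Y_t=\mathrm{pick}_{t,Y_{t-1}}\bigl(p(\cdot\mid Y_{<t})\bigr),$$
so it is exact and per-token. The noise is indexed by the previous token, so trajectories in different states move independently until they meet.

On a window, let $X^0=\#^w$. For $k=0,\dots,J$, query $K[X^k]$ and compute
$$X^{k+1}_0=y_0,\qquad X^{k+1}_t=\mathrm{pick}_{t,a}\bigl(K[X^k]_t(a,\cdot)\bigr)\quad\text{with }a=X^{k+1}_{t-1}.$$
A final call along $X^{J+1}$ reveals $Y$ through the first disagreement, or through the end of the window. Commit those tokens.

**Proposition 3** (Convergence on a window). *For a $\lambda$-diffuse target, condition (3) with $q=1$ implies $\Pr(X^{J+1}=Y)\ge1/2$.*

**Theorem 1** (Per-token upper bound). *For each $\lambda\ge1$, one per-token decoder samples every $\lambda$-diffuse target exactly in $O(\lambda\Gamma_1(T/\lambda)\log^5(TV))$ expected calls of at most $VT$ prefixes each.*

*Proof sketch.* If the current guess has $h$ errors, the next guess leaves the true trajectory at rate $O(\theta h)$. Proposition 1 bounds how many departures survive to a given position. Each iteration is therefore likely to halve the error bound. Details are in appendix B. □

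## 5 Path Decoding: Drafting from Coarse to Fine

We use block verification [Sun et al., 2025, Algorithm 2, Theorem 1 and Lemma 2]. Its inputs are a draft $X\sim Q$ on $\Sigma^w$ and the next-token laws of $P$ and $Q$ at the prefixes of $X$. It returns either all of $X$, or a proper prefix and one correction token. Completing this output from the conditionals of $P$ gives a sample of $P$. Given $X$, it accepts the whole draft with probability $\pi_w$, where
$$\pi_0=1,\qquad \pi_t=\min\Bigl\{1,\ \pi_{t-1}\frac{P(X_t\mid X_{<t})}{Q(X_t\mid X_{<t})}\Bigr\}.$$

**Lemma 4** (Full acceptance). *For positive laws $P$ and $Q$, $\mathbb E_Q[\pi_w]\ge\frac12-\mathrm{TV}(P,Q)$.*

**The draft.** A *$j$-block* is an interval $(s,s+2^j]$ with $s$ a multiple of $2^j$. For $t$ in this block, define
$$K^j[z]_t=K[z_{1:s}\#\cdots\#]_t.$$
This table also costs one call. Note that $K^0[z]=K[z]$, and that $K^J=K^J[z]$ does not depend on $z$. A *bridge* is a Markov chain conditioned on its endpoints.

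1. Query $K^J$ and draw $Z^{J-1}$ from the chain $K^J$ started at $y_0$.
2. For $j=J-1,\dots,1$, query $K^j=K^j[Z^j]$. Keep the tokens of $Z^j$ at multiples of $2^j$ and join them by independent $K^j$-bridges. Call the result $Z^{j-1}$.
3. Query the rows along $Z^0$ and apply block verification.

The verifier needs the draft's conditionals. To make them available, draw each $Z^j$ in two stages. First draw its new tokens at multiples of $2^j$. Then fill in each $j$-block by inverse transform from its own uniform seed. Let $U$ collect these filling seeds, and let $Q_U$ be the law of $Z^0$ given $U$. Step 3 uses the draft law $Q_U$.

**Proposition 4** (The bridge draft). *The conditionals of $Q_U$ along $Z^0$ are determined by the queried tables. For a $\lambda$-diffuse target with window law $P$, condition (3) with $q=2$ implies $\mathbb E_U\mathrm{TV}(P,Q_U)\le1/10$.*

*Proof sketch.* Given every $2^j$-th token, the gaps are independent. Concentration then fixes the table to accuracy about $\theta\sqrt{w2^j}$. By Proposition 2, the $w/2^j$ transitions at this scale have total Hellinger error about $B_2(w)\theta w$, the same at every scale. Details are in appendix C. □

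**Theorem 2** (Path upper bound). *For each $\lambda\ge1$, one decoder samples every $\lambda$-diffuse target exactly in $O(\lambda\Gamma_2(T/\lambda)\log^5(TV))$ expected calls of at most $VT$ prefixes each.*

## 6 One Architecture, Two Matching Lower Bounds

The hard targets use the last token as the state of a time-dependent *program*. Some steps of the program flip a coin whose small bias is supplied by attention. The program turns these coins into one output bit in $\{\pm1\}$.

**Definition 4** (Gadgets). A gadget of size $k$ updates a register using one input bit per update, and then outputs a bit.

- The *scrambler* ($q=1$) has a register $x\in\{1,\dots,k\}$, initially $1$. It makes $k$ updates $x\leftarrow f(x,\xi)$, where $\xi$ is the input bit, and outputs $f'(x)$. Each use of $f$ or $f'$ is an independent uniformly random function, built into the target.
- The *walk* ($q=2$) has a register $x\in\{-4k,\dots,4k\}$, initially $0$. It makes $k^2$ updates $x\leftarrow x+\xi$, with absorbing endpoints, and outputs a random bit of mean $x/(4k)$.

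The program $\Pi_0$ is a gadget of size $k_0$ that reads coins. The program $\Pi_{i+1}$ is a gadget of size $k$ that obtains each input by running $\Pi_i$.

**Lemma 5** (Nesting). *$\Pi_d$ can be implemented with at most $29(k_0+dk)$ states and at most $4k_0^q(21k^{q+1})^d$ steps.*

**Definition 5** (Hard family $\mathcal F_q$). Take $k_0\ge4$, $k\ge64$ and $d\ge0$ with $29(k_0+dk)\le V$, and put $G=(k/32)^dk_0$. Let $n$ be at least $T/(\kappa G)$ and at least the length of $\Pi_d$. Let $\ell=\lceil C\ln T\rceil$ for a large constant $C=C(c)$.

Divide time into $m=\lfloor T/(2n\ell)\rfloor$ *epochs*, each of $\ell$ *cells* of length $2n$. Any remaining positions emit a fixed token. A cell runs $\Pi_d$ and then repeats its output bit. Its last $n$ positions are its *write positions*.

For $t$ in epoch $i+1$, let $\bar y_j$ be the average bit at the write positions of cell $j$ of epoch $i$, counting other tokens as zero. The outcomes $\pm1$ of a coin at position $t$ have logits $\pm\beta_t$, where
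$$\beta_t=\frac4G\sum_{W\in\{\pm1\}^\ell}\varsigma_t(W)\bigl(\langle W,\bar y\rangle-\ell+1\bigr)_+.\tag{4}$$
Coins in the first epoch are fair. Other legal moves have their log-probabilities as logits, and illegal moves have logit $-\ln^2T$.

The signs $\varsigma_t(W)\in\{\pm1\}$ are uniform. For $q=1$ they are independent for all $(t,W)$. For $q=2$ they are constant in $t$ within each cell and otherwise independent.

The word written in one epoch thus selects the biases in the next.

**Lemma 6** (Realization). *For $V\le T^{c-1}$, $1\le\kappa\le T$ and large $T$, every member of $\mathcal F_q$ lies in $\mathcal M(\kappa,V,T)$. One layer, one head and polynomial dimension suffice.*

**Proposition 5** (One epoch per call). *For $V\le T^{c-1}$, the expected number of calls on a random member of $\mathcal F_q$ is at least $(1-o(1))(m-2)$. This holds for every decoder that is per-token on $\mathcal F_1$, and for every decoder that is exact on $\mathcal F_2$.*

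*Proof sketch.* The walks correlate the next word with the selected signs. The scramblers make it unpredictable to a per-token decoder that does not know those signs. In either case, the decoder must query one word before it can find the next. Details are in appendix D. □

**Theorem 3** (Tight per-token and path SDC). *For the class of Definition 1, uniformly in $1\le\kappa\le T$ and $\ln^2T\le V\le T^{c-1}$,*
$$\mathrm{SDC}_{\rm tok}=T^{\pm o(1)}\,\kappa\,\Gamma_1(T/\kappa),\qquad \mathrm{SDC}_{\rm path}=T^{\pm o(1)}\,\kappa\,\Gamma_2(T/\kappa).$$

**Theorem 4** (Constant against square root). *For large $T$, there is a family of one-layer models in $\mathcal M(1,\lceil\sqrt T\rceil,T)$ with uniform attention and the following properties. One black-box decoder using block verification samples every member exactly in $O(1)$ expected calls. Every decoder that is per-token on the family needs $\Omega(\sqrt T/\log T)$ expected calls on some member.*

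By Theorem 1, no subfamily of $\mathcal M(1,V,T)$ with $V\le T^{c-1}$ has a gap above $T^{1/2+o(1)}$.

## 7 Discussion

**Relation to optimal verification.** For a given draft, Yin et al. [2024] prove optimality of the standard rule among sequential verifiers. Sun et al. [2025] and Thomas et al. [2026] prove optimality of block verification in their single-path models. Pankratov and Alistarh [2025] and Pan [2026] obtain speedups logarithmic in the size of a draft tree, governed by entropy or cross-entropy. In our model the draft is part of the optimization, and the speedup can be polynomial.

**Relation to fixed-point decoding.** Iterating to a fixed point under shared noise appears in Wiggers and Hoogeboom [2020], Song et al. [2021] and Liu and Yin [2022]. Section 4 solves the dependence on the last token exactly in each iteration, so that dependence need not be contracting. Section 5 follows the idea of Anari et al. [2025] of drafting from the target and accepting whole sequences. Its order of refinement is that of Lévy's midpoint construction of Brownian motion.

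**Relation to the coin problem.** The coin problem asks how small a bias a bounded-width program can detect [Brody and Verbin, 2010]. Braverman et al. [2021] found the threshold $n^{-1/3}$ between logarithmic and polynomial width. Proposition 2 is a Hellinger form of their hardness result, and the nested walks are a version of their recursive amplification. We prove both with the dependence on $V$ that we need. Lemma 3 plays the role of the weight bounds of Braverman et al. [2014] and Steinke et al. [2017]. The chaining of epochs follows the standard hash-chain argument for sequential work [Mahmoody et al., 2013].

**Finite precision.** If rounding changes each log-probability by at most $1/T$, a $\lambda$-diffuse target becomes $(\lambda+2)$-diffuse. Theorems 1 and 2 then sample the rounded model exactly.

**Limitations.** The lower bounds are worst-case and black-box. They do not apply to a drafter trained with full knowledge of the target. Theorem 3 needs $V\ge\ln^2T$ and is tight only up to $T^{o(1)}$.

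Definition 3 differs from the admissible class of Dai [2026], which is relative to a proposal family. In particular, it does not cover TokenVerify with drafts that depend on rows at later positions. Some such restriction is necessary, since the draft could otherwise be the output of Theorem 2.

Trained models often have sharp heads, for which $\kappa$ is of order $T$ and our upper bounds give no speedup. We count calls of up to $VT$ prefixes and make no claim about wall-clock time.

## A Proofs for sections 2 and 3: influence and sensitivity

*Proof of Lemma 1.* Change $y_r$. States before position $r$ are unaffected. Let $\delta_l$ be the largest change of a state after position $r$ at layer $l$, so $\delta_0=0$.

Consider a head at a position after $r$. In either run, deleting position $r$ and renormalizing moves its output by at most $2R\kappa/r$. Between the two runs, the remaining scores differ by at most $2R\delta_l$, so the renormalized weights differ by at most $4R\delta_l$ in $\ell_1$. The remaining values differ by at most $R\delta_l$. Hence
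$$\delta_{l+1}\le R\bigl(\delta_l+H(5R^2\delta_l+4R\kappa/r)\bigr),$$
and so $\delta_{l+1}+\kappa/r\le6HR^3(\delta_l+\kappa/r)$. The row at position $t$ is read from position $t-1>r$. Its log-probabilities change by at most $2R\delta_D\le\lambda/r$. □

*Proof of Lemma 2.* Decode the first token directly. With $n$ tokens committed, put $x_n=c_0n/(\lambda\ln^3(TV))$. The inequality $wB_q(w)\le x_n$ implies (3) and is equivalent to $w\le x_n/\Gamma_q(x_n)$. Use the largest power of two not exceeding $\min\{x_n/\Gamma_q(x_n),T-n\}$. If this minimum is below $2$, decode one token directly and count it as a success.

The function $x/\Gamma_q(x)$ is increasing. So while the committed length lies in $[n,2n)$, the number of successes not limited by the horizon is at most
$$1+2n\,\Gamma_q(x_n)/x_n=O\bigl(\lambda\Gamma_q(T/\lambda)\log^3(TV)\bigr).$$
There are $O(\log T)$ such ranges. A success limited by the horizon at least halves the remaining length, so there are $O(\log T)$ of those. Each success costs $O(\log T)$ expected calls. □

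*Proof of Lemma 3.* Run two independent copies from the start. The right side is the probability that the first ends in $E$ and the second does not. Partition this event by the last time $s-1$ at which they coincide and by their common state $a$. The Markov property gives the left side. □

*Proof of Proposition 1.* Summing Lemma 3 over singletons $E$ gives $\sum\mu_{s-1}(a)^2\rho_s(a)\le1$. Also $\sum\rho_s(a)\le nV$. Cauchy–Schwarz gives the bound $\sqrt{nV}$, and $\rho_s\le1$ gives the bound $n$. □

*Proof of Proposition 2.* We first prove an inequality for an arbitrary chain $Y$. Fix $E$, and put
$$m=\mu_n(E),\quad v_s(a)=\Pr(Y_n\in E\mid Y_s=a),\quad \delta_s(a)=\sum_bK_s(a,b)\,|v_s(b)-v_{s-1}(a)|.$$
The martingale $v_s(Y_s)$ has total variance at most $m$, so $\sum\mu_{s-1}(a)\delta_s(a)^2\le m$.

Let $b,b'$ be independent with law $K_s(a,\cdot)$. Run chains from them independently until they meet, and together afterwards. Exactly one ends in $E$ with probability $2\rho_s^E(a)$. Therefore
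$$\delta_s(a)\le\mathbb E|v_s(b)-v_s(b')|\le2\rho_s^E(a),$$
and Lemma 3 gives $\sum\mu_{s-1}(a)^2\delta_s(a)\le2m$. Since $\mu\delta=(\mu\delta^2)^{1/3}(\mu^2\delta)^{1/3}\cdot1$, Hölder's inequality yields
$$\sum_{s,a}\mu_{s-1}(a)\delta_s(a)\le(2nV)^{1/3}m^{2/3}.\tag{5}$$

Now let $\eta=\|K-K'\|$ and $d_s(a,b)=\ln(K'_s(a,b)/K_s(a,b))$. Interpolate by rows proportional to $K_s(a,b)e^{rd_s(a,b)}$, for $r\in[0,1]$. Fix $r$, work with that chain, and let $\Psi=\partial_r\ln\mu_n(Y_n)$. Then
$$\Psi=\mathbb E\Bigl[\sum_s\bigl(d_s(Y_{s-1},Y_s)-\mathbb E[d_s(Y_{s-1},Y_s)\mid Y_{s-1}]\bigr)\Bigm|Y_n\Bigr].$$
The summands are martingale differences, so $\mathbb E\Psi^2\le n\eta^2$.

For the other bound, put $\zeta=\eta(2nV)^{1/3}$. By (5),
$$\bigl|\mathbb E[\Psi\mathbf 1_{Y_n\in E}]\bigr|=\Bigl|\sum_s\mathbb E\bigl[d_s(Y_{s-1},Y_s)\bigl(v_s(Y_s)-v_{s-1}(Y_{s-1})\bigr)\bigr]\Bigr|\le\zeta\,\mu_n(E)^{2/3}.$$
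Applying this to $\{\Psi>x\}$ and $\{\Psi<-x\}$ shows that each has probability at most $(\zeta/x)^3$. Hence
$$\mathbb E\Psi^2\le2\int_0^\infty2x\min\{1,(\zeta/x)^3\}\,dx=6\zeta^2.$$
Together, the two bounds give $\|\partial_r\sqrt{\mu_n}\|_2=\frac12(\mathbb E\Psi^2)^{1/2}\le2B_2(n)\eta$. Integrate over $r$. □

## B Proofs for section 4: the per-token decoder

We use two elementary facts.

**Nearby rows.** If $|\ln\pi-\ln\pi'|\le\eta$ and $b\ne b'$, then under common noise
$$\Pr\bigl(\mathrm{pick}(\pi)=b,\ \mathrm{pick}(\pi')=b'\bigr)\le(e^{2\eta}-1)\,\pi(b)\pi(b').\tag{6}$$
Indeed, $b$ wins under $\pi$ with probability $\pi(b)$, at an independent standard exponential time $\tau$. Given this, $\mathcal E_{b'}/\pi(b')-\tau$ is exponential with rate $\pi(b')$. For $b'$ to win under $\pi'$, that difference must be at most $(e^{2\eta}-1)\tau$.

**Change of measure.** Consider an adapted process with at most $w$ steps. Suppose that its conditional transition probabilities are within factors $e^{\pm\eta}$ of those of a Markov chain with law $\bar P$ and the same start. If $2w\eta^2+\eta\sqrt{2w\ln(1/\varepsilon)}\le1$, then every path event $A$ satisfies
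$$\Pr(A)\le e\,\bar P(A)+\varepsilon.\tag{7}$$
To see this, condition only on the process's own past, which preserves the hypothesis. The log-likelihood ratio has increments in $[-\eta,\eta]$, with conditional means at most $\eta(e^\eta-1)\le2\eta^2$. By the Azuma–Hoeffding inequality, it exceeds $1$ with probability at most $\varepsilon$.

*Proof of Proposition 3.* Let $\bar K=K[\#^w]$, $\eta_0=\theta w$ and $\varepsilon=1/(wV)$. By (2), all tables are within $\eta_0$ of $\bar K$. Since $B_1(w)\ge\sqrt w$, condition (3) allows us to use (7) with $\eta=2\eta_0$. The process $Y$ and all the $X^k$ are adapted to the noise.

Put $d_k=\mathrm{Ham}(X^k,Y)$. Fix $t\le w$ and $h\le w$. Define $\mu_s$ and $\rho_s$ for the chain $\bar K$ with horizon $t$. Let $g_s(b,b')$ be the probability that independent $\bar K$-chains from $b,b'$ at time $s$ do not meet by time $t$. Thus
$$\rho_s(a)=\sum_{b\ne b'}\bar K_s(a,b)\bar K_s(a,b')\,g_s(b,b').$$

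Suppose $X^{k+1}_t\ne Y_t$ and $d_k\le h$. Let $s-1$ be the last time before $t$ at which $X^{k+1}$ and $Y$ agree, and let $a$ be their state then. We bound three successive stages.

1. By (7), $\Pr(Y_{s-1}=a)\le e\mu_{s-1}(a)+\varepsilon$.
2. The event that $X^k$ has at most $h$ errors before position $s$ is determined before step $s$. On it, the two rows used at step $s$ are within $\theta h$. By (6), the trajectories move to a given pair $b\ne b'$ with conditional probability $O(\theta h)\,\bar K_s(a,b)\bar K_s(a,b')$.
3. While apart, the trajectories use independent noise. Apply (7) to the pair, stopped when it meets. They stay apart through time $t$ with conditional probability at most $e\,g_s(b,b')+\varepsilon$.

Summing over $s,a,b,b'$ and using Proposition 1,
$$\Pr(X^{k+1}_t\ne Y_t,\ d_k\le h)\le O(\theta h)\Bigl(\sum_{s,a}\mu_{s-1}(a)\rho_s(a)+\varepsilon wV\Bigr)=O\bigl(\theta hB_1(w)\bigr).$$
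Sum over $t$ and apply Markov's inequality:
$$\Pr(d_{k+1}>h/2,\ d_k\le h)=O\bigl(\theta wB_1(w)\bigr).$$
Take $h=w2^{-k}$ for $k=0,\dots,J$. By (3), the total failure probability is at most $1/2$. Otherwise $d_{J+1}\le1/2$, so $d_{J+1}=0$. □

*Proof of Theorem 1.* The last position committed by a window is a stopping time for the noise, since $X^{J+1}$ and $Y$ are adapted. Given the noise through that position, the later noise has its original law. The next window depends only on the committed prefix and this later noise. So Proposition 3 applies conditionally to every window, and Lemma 2 gives the bound. □

## C Proofs for section 5: the path decoder

*Proof of Lemma 4.* Let $L_s=P(X_{1:s})/Q(X_{1:s})$. The recursion gives $\pi_w=L_w/\max_{0\le s\le w}L_s$, so $\mathbb E_Q\pi_w=\mathbb E_P[1/\max_sL_s]$. Let $A=\{\max_sL_s>2\}$. Splitting at the first crossing gives $Q(A)\le P(A)/2$, so $P(A)\le2\mathrm{TV}(P,Q)$. Finally, $\mathbb E_Q\pi_w\ge(1-P(A))/2$. □

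Put $A_w=2B_2(w)$. Let $\mathcal W$ denote the least expected Hamming distance over couplings of two laws.

**Lemma 7** (Nearby bridges). *Let $K,K'$ be positive chains of length $2^i\le w$ with a common start and $\|K-K'\|\le\eta$. Draw the endpoint from $K$. The expected distance $\mathcal W$ between the two bridges to this endpoint is at most $4A_w\eta\,i\,2^i$.*

*Proof.* Generate both bridges by bisection. Whenever they agree at both ends of a dyadic interval, couple the midpoints maximally. The first path has the law of the unconditioned chain $K$.

Fix a dyadic interval and the state at its left end. By Proposition 2, the two joint laws of the midpoint and right end are within $2A_w\eta$ in total variation. For any two joint laws, the distance between their conditionals, averaged under the first, is at most twice the joint distance. So the probability that the ends agree and the midpoints differ is at most $4A_w\eta$.

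Every disagreeing position is interior to such an interval: take the largest dyadic interval that contains it in its interior and has disagreeing midpoints. The dyadic intervals of length at least $2$ have total length $i2^i$. □

*Proof of Proposition 4.* Let $S_j$ denote the tokens at multiples of $2^j$. The paths $Z^j$ and $Z^0$ have the same $S_j$. Let $U_j$ be the seeds that fill in $Z^j$.

*Step 1: causality.* On a $j$-block $(s,s+2^j]$, the matrices of $K^j$ are functions of $U_{\ge j}$ and of $S_j$ through position $s$. This is trivial for $j=J$. For smaller $j$, they are determined by $Z^j_{1:s}$. That prefix is determined by $U_j$, by $S_j$ through $s$, and by the matrices $K^{j+1}_t$ with $t\le s$. The claim follows by downward induction. These functions are defined for every value of $S_j$.

For fixed $U$, we may therefore define probability laws
$$P_j(y)=\prod_{t=1}^wK^j_t(y_{t-1},y_t),$$
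with $K^j$ evaluated at $(U,S_j(y))$. Under $P_j$, given $S_j$, the gaps are independent $K^j$-bridges. By construction,
$$P_0=P,\qquad Q_U(S_J)=P_J(S_J),\qquad Q_U(S_j\mid S_{j+1})=P_{j+1}(S_j\mid S_{j+1}).\tag{8}$$

*Step 2: the draft conditionals.* By (8), $Q_U(y)$ is the probability of $y_w$ under $K^J$, times one factor for each $j$-block with $j\ge1$. This factor is the $K^j$-bridge probability of the block's midpoint given its ends.

To compute $Q_U(y_{1:t})$, sum out the midpoints of the blocks whose left ends are at least $t$, from fine to coarse. Each such midpoint occurs only in its own factor and in factors already removed, so each sum equals $1$. By Step 1, the matrices in the remaining factors depend only on $U$ and $y_{<t}$. When $y_{<t}=Z^0_{<t}$, they are the queried matrices. This gives $Q_U(Z^0_{<t},b)$ for every $b$.

*Step 3: good events.* Put
$$\Lambda=\ln(100w^2V^2),\qquad \eta_j=4\theta\sqrt{w2^j\Lambda},\qquad \gamma=A_w\theta w\sqrt\Lambda.$$
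For $j<J$, let $\mathcal G_j=\{\|K^j-K^{j+1}\|\le\eta_j\}$, an event determined by $(U,S_j)$. Let $\mathcal G_J$ be the sure event. By (2),
$$\|K^j[z]-K^{j+1}[z]\|\le\theta2^j\le\eta_j/4\quad\text{for every }z.\tag{9}$$
In particular, $\mathcal G_{J-1}$ is sure.

*Step 4: consecutive laws are close on $\mathcal G_j$.* We claim that for fixed $U$ and $j<J$,
$$\sum_{S_j}\mathbf 1_{\mathcal G_j}\bigl(P_{j+1}(S_j)-P_j(S_j)\bigr)_+\le4\gamma.\tag{10}$$
Generate $S_j$ from left to right. At the start of a $j$-block, both $K^j$ and $K^{j+1}$ are known on that block. Define a law $\widetilde P$ that uses $K^j$ if the two are within $\eta_j$ there, and $K^{j+1}$ otherwise. Then $\widetilde P=P_j$ on $\mathcal G_j$.

By Proposition 2, each of the $w/2^j$ conditionals of $\widetilde P$ is within $A_w\eta_j$ in $d_H$ of the corresponding conditional of $P_{j+1}$. Uniform lower bounds on the conditional affinities $1-d_H^2/2$ multiply. Hence the two laws of $S_j$ are within $A_w\eta_j\sqrt{w/2^j}=4\gamma$ in $d_H$, which proves (10).

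*Step 5: when $\mathcal G_j$ can fail.* Fix $j\le J-2$. Write $Q$ for the joint law of $U$ and the draft. Also use $P_{j+1}$ for the law that first draws the seeds $U$ and then the path.

Let $\mathsf b$ and $\mathsf b'$ be the products of $K^{j+1}$-bridges and of $K^{j+2}$-bridges through $S_{j+1}$. Under $Q$:

- $Z^j$ has law $\mathsf b$ given $(S_{j+1},U_{\ge j+1})$.
- $Z^{j+1}$ has law $\mathsf b'$ given $(S_{j+1},U_{\ge j+2})$.

Consider the $wV^2$ functions $F(z)=\ln K^j[z]_t(a,b)$. Each is $\theta$-Lipschitz in Hamming distance. Let $\mathcal C$ be the event that all of them satisfy
$$|F(Z^j)-\mathbb E_{\mathsf b}F|\le\eta_j/4\quad\text{and}\quad|F(Z^{j+1})-\mathbb E_{\mathsf b'}F|\le\eta_j/4.$$
The bounded-differences inequality [McDiarmid, 1989] bounds the probability of a deviation $x$ by $2\exp(-2x^2/\sum c_i^2)$, where $c_i$ bounds the effect of the $i$-th independent input. Here there are $w/2^{j+1}$ bridges, with $c_i=\theta2^{j+1}$. Therefore
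$$Q(\mathcal C^c)\le4wV^2e^{-\Lambda}=1/(25w).$$

Let $\mathcal D=\{\mathcal W(\mathsf b,\mathsf b')\le\sqrt{w2^j}\}$. Under $P_{j+1}$, both tables on a $(j+1)$-block are known at its left end, and its right end is drawn from $K^{j+1}$. Apply Lemma 7 to each block on which the tables are within $\eta_{j+1}$. Since $\mathcal W$ is subadditive over products,
$$\mathbb E_{P_{j+1}}\bigl[\mathbf 1_{\mathcal G_{j+1}}\mathcal W(\mathsf b,\mathsf b')\bigr]\le4A_w\eta_{j+1}Jw.$$
Markov's inequality gives $P_{j+1}(\mathcal G_{j+1}\cap\mathcal D^c)\le23J\gamma$.

On $\mathcal D$, the two means of each $F$ differ by at most $\eta_j/4$. Together with (9), this shows that $\mathcal C\cap\mathcal D\subseteq\mathcal G_j$.

*Step 6: adding the losses.* Define
$$o_j=\mathbb E_U\sum_{S_j}\mathbf 1_{\mathcal G_j}\min\{Q_U(S_j),P_j(S_j)\}.$$
Then $o_J=1$ and $o_0\le1-\mathbb E_U\mathrm{TV}(P,Q_U)$. Consider the measure on $(U,S_j)$ whose density given $U$ is
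$$\nu=\mathbf 1_{\mathcal G_{j+1}}\min\{Q_U(S_{j+1}),P_{j+1}(S_{j+1})\}\,P_{j+1}(S_j\mid S_{j+1}).$$
It has mass $o_{j+1}$ and is supported on $\mathcal G_{j+1}$. By (8), it is dominated by both $Q$ and $P_{j+1}$. Step 5 therefore gives $\nu(\mathcal G_j^c)\le23J\gamma+1/(25w)$, which is trivial for $j=J-1$.

Pointwise, $\min\{Q_U,P_j\}\ge\nu-(P_{j+1}-P_j)_+$. Summing over $\mathcal G_j$ and using (10),
$$o_j\ge o_{j+1}-23J\gamma-1/(25w)-4\gamma.$$
Thus $\mathbb E_U\mathrm{TV}(P,Q_U)\le27J^2\gamma+1/25$. By (3), this is at most $1/10$ when $c_0$ is small. □

*Proof of Theorem 2.* A window costs $J+1$ calls and commits at least one token. For each $U$, completing the verifier's output from the target gives the target law. The same holds after averaging over $U$. Each window uses fresh randomness, so induction on the number of remaining tokens proves exactness.

By Lemma 4 and Proposition 4, the whole window is accepted with probability at least $2/5$. Apply Lemma 2. □

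## D Proofs for section 6: lower bounds

*Proof of Lemma 5.* Each level uses its register values $x$, the pairs $(x,\xi)$, and two output states. For a gadget of size $k$, this is at most $3(8k+1)+2\le29k$ states. The program $\Pi_0$ takes one step to initialize, two per update, and one to output. That is at most $4k_0^q$ steps.

In a higher level, divide each update into one time slot for each register value. In slot $x$, a chain holding $x$ runs the lower program and then moves to $(x,\xi)$, where $\xi$ is the result. All other chains wait. The position identifies the slot, so $x$ need not be stored while the lower program runs. After the last slot, one step applies the update.

The numbers of states therefore add. If the lower program has length $n'$, the new length is at most $k^q(9k(n'+1)+1)+2\le21k^{q+1}n'$. A token that is not a possible state at a given time makes an arbitrary fixed move. □

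*Proof of Lemma 6.* Use a one-symbol prompt, and embed the pairs $(t,y_t)$ as orthonormal vectors. When predicting a position $t$ in epoch $i+1$, give score $\ln\kappa$ to the write positions of epoch $i$. All other scores are $0$. Every attention weight is then at most $\kappa/t$.

At a write position of cell $j$ of epoch $i$, let the value be the written bit times a unit vector indexed by $(i,j)$. All other values are zero. Coordinate $(i,j)$ of the head output is $a_t\bar y_j$, where
$$a_t=\frac{n\kappa}{t+(\kappa-1)n\ell}\ge\frac12\min\Bigl\{\frac{n\kappa}T,\frac1\ell\Bigr\}\ge\frac1{2G\ell}.$$
Let $\phi$ concatenate its inputs, and let $\psi$ compute the logits of Definition 5.

The summand for $W$ in (4) is nonzero only if every $W_j\bar y_j>0$. So at most one summand is nonzero, and $|\beta_t|\le4/G\le1$. For a fixed embedding, it follows that the logits are Lipschitz in the head output with constant $4\sqrt\ell/(Ga_t)\le8\ell^{3/2}$.

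Distinct embeddings are at distance $\sqrt2$, and all scores, values and logits are $O(\ln^2T)$. Hence $R\ge\ln^3T$ suffices for large $T$. Further layers and heads can be made trivial. □

An illegal move has probability at most $Ve^{-\ln^2T}$ at each step. So the output of an exact decoder is legal with probability $1-T^{-\omega(1)}$. On a legal path, let $W_i\in\{\pm1\}^\ell$ be the word written in epoch $i$. A coin at position $t$ in epoch $i+1$ then has mean $\varsigma_t(W_i)\tanh(4/G)$, of magnitude at least $3/G$.

*Proof of Proposition 5.* A query for a position in epoch $i+1$ *touches* the address $(i,W)$ if the summand for $W$ in (4) is nonzero. It touches at most one address, and its answer involves no signs of any other address. The first $T$ calls touch at most $T^{c+1}$ addresses.

Append one call that queries the rows along the decoder's output. For $i<m$, let $r_i$ be the first call that touches $(i,W_i)$. We show that with probability $1-o(1)$,
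$$r_i>T\quad\text{or}\quad r_{i+1}>r_i\qquad\text{for every }i\le m-2.\tag{11}$$
This forces at least $m-1$ calls, including the appended one.

In each case below we define the *signal* of a bit and prove two facts. A coin has signal at least $1/G$. A gadget of size $k$ turns input signal at least $\epsilon$ into output signal at least $\min\{k\epsilon,1\}/32$. By induction, $\Pi_i$ then has signal at least $\min\{(k/32)^ik_0/G,1\}/32$. So $\Pi_d$ has signal at least $1/32$. In proving the second fact, we may assume $\epsilon\le1/k$.

*Case $q=2$: all exact decoders.* Consider the program without illegal moves, which changes the output law by $T^{-\omega(1)}$ in total variation. The signal of a bit is its conditional mean times the sign of its cell. By symmetry, take that sign to be $+1$.

The walk's update is monotone in the register and in the bit. We may therefore couple it above a walk with independent inputs of mean exactly $\epsilon$. That walk has total drift at most $k$. By Kolmogorov's inequality, it is absorbed with probability at most $1/9$. Its expected final register is thus at least $\frac89\epsilon k^2$, and the output signal is at least $\frac29k\epsilon$.

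Let $\varsigma(i,W)\in\{\pm1\}^\ell$ list the cell signs of address $(i,W)$. Given $W_i$, the bits of $W_{i+1}$ are independent. Hoeffding's inequality gives
$$\Pr\bigl(\langle W_{i+1},\varsigma(i,W_i)\rangle<\ell/64\bigr)\le e^{-\ell/8192}+T^{-\omega(1)}.$$

When an address $(i,W)$ is first touched, its sign vector is uniform given all queries up to and including that call. Consider any $(i+1,W')$ touched in that call or earlier. Then $\langle W',\varsigma(i,W)\rangle\ge\ell/64$ has probability at most $e^{-\ell/8192}$. The first $T$ calls contain at most $T^{2c+2}$ such pairs. For large $C$, a union bound shows that with probability $1-o(1)$ none of these pairs has that correlation, while all consecutive output words do. This proves (11).

*Case $q=1$: per-token decoders.* Fix $i$. By condition 1 of Definition 3, $W_i$ is determined by the decoder's randomness and the target through epoch $i$. Hence the signs $\varsigma^*$ of address $(i,W_i)$ are uniform given $\mathcal H$, which consists of $\omega$, the random maps, and all other signs.

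Resample $\varsigma^*$ and run the decoder again with the same $\omega$. The two outputs agree through epoch $i$. Call their next words $W_{i+1}$ and $W'_{i+1}$.

Reveal $\omega_t$, the maps at position $t$, and both sets of signs at position $t$, in order of $t$. By condition 1, both outputs are adapted. The signal of a coin or program is the conditional probability that the two outputs, having entered it together, leave with different bits. After an illegal move, we count every disagreement event as having occurred. This convention costs $T^{-\omega(1)}$ in the end.

At a coin, the two signs differ with conditional probability $1/2$. In that case the two rows are at total variation distance at least $2/G$. By condition 2, each output follows its own row. So the signal of a coin is at least $1/G$.

In a scrambler, let $d_r$ be the probability that the registers differ after $r$ updates. Equal registers request their next input at the same time, and receive different bits with probability at least $\epsilon$. Unequal registers always give unequal pairs $(x,\xi)$. The update map is revealed after the pairs are determined, so it keeps unequal pairs apart with probability $1-1/k$. Thus
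$$d_r\ge(1-1/k)\bigl(d_{r-1}+\epsilon(1-d_{r-1})\bigr)\ge(1-1/k)^2d_{r-1}+(1-1/k)\epsilon.$$
It follows that $d_k\ge k\epsilon(1-1/k)^{2k}\ge k\epsilon/16$. The output map separates unequal registers with probability $1/2$, giving signal at least $k\epsilon/32$.

Both outputs restart $\Pi_d$ in every cell. Therefore
$$\Pr(W_{i+1}=W'_{i+1})\le(31/32)^\ell+T^{-\omega(1)}.$$

No answer before call $r_i$ depends on $\varsigma^*$. So the set $\mathcal L$ of addresses touched through call $\min\{r_i,T\}$ is determined by $\mathcal H$. Given $\mathcal H$, the words $W_{i+1}$ and $W'_{i+1}$ are independent with the same law. Cauchy–Schwarz and Jensen's inequality give
$$\Pr\bigl((i+1,W_{i+1})\in\mathcal L\bigr)\le\bigl(T^{c+1}\Pr(W_{i+1}=W'_{i+1})\bigr)^{1/2}\le T^{-2}$$
for large $C$. A union bound over $i$ proves (11). □

*Proof of Theorem 3.* Lemma 1 gives $\kappa\le\lambda\le\kappa T^{o(1)}$. Theorems 1 and 2 then give the upper bounds, with at most $VT\le T^c$ prefixes per call.

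For the lower bounds, let $x=T/\kappa$. We may assume $x\ge\ln^6T$. Otherwise we decrease $\kappa$ to $T/\ln^6T$, which shrinks the class and changes the claimed bound by a polylogarithmic factor. Choose
$$k_0=\Bigl\lfloor\frac{\min\{V,x^{1/(q+1)}\}}{58}\Bigr\rfloor,\qquad k=\lceil\sqrt{\ln T}\,\rceil,\qquad G_*=(k_0x)^{1/(q+2)}.$$
Then $G_*=\Theta(\Gamma_q(x))$ and $G_*\ge k_0$. Let $d$ be least with $G=(k/32)^dk_0\ge G_*$. We have $G\le kG_*$ and $d=O(\ln T/\ln\ln T)$. Since $V\ge\ln^2T$, the parameter conditions of Definition 5 hold for large $T$.

By Lemma 5, the length of $\Pi_d$ is at most
$$4\,(21\cdot32^{q+1})^d\,G^{q+1}/k_0\le T^{o(1)}G_*^{q+1}/k_0=T^{o(1)}x/G_*.$$
We can therefore take $n\le T^{o(1)}x/G_*$, which gives $m\ge T^{-o(1)}\kappa G_*$. By Lemma 6 and Proposition 5, each decoder of the relevant type needs $T^{-o(1)}\kappa\Gamma_q(x)$ expected calls on some member of the class. □

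*Proof of Theorem 4.* Use $\mathcal F_1$ with $\kappa=1$, $V=\lceil\sqrt T\rceil$, $d=0$, $G=k_0=\lfloor\sqrt T/58\rfloor$ and $n=\lceil T/G\rceil$. All attention scores are zero, and $m=\Theta(\sqrt T/\log T)$. Proposition 5 gives the per-token bound.

For the upper bound, make one call that covers every position and every last token. Fill the earlier positions with a token that is not a bit. Every summand of (4) then vanishes, so the answers describe the Markov chain $Q$ obtained by setting all $\beta_t=0$.

At every prefix, the log-probabilities of $Q$ and of the target differ by at most $8/G$. Each row therefore has KL divergence at most $128/G^2$ from its draft. On a window of at most $\lfloor G^2/10^4\rfloor=\Theta(T)$ tokens, the chain rule and Pinsker's inequality bound the total variation distance by $0.08$. By Lemma 4, block verification accepts such a window in one call with probability at least $0.42$. A constant number of successes completes the sequence. □
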